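\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\I{{\mathbb{I}}}
\def\E{{\mathbb{E}}}
\def\R{{\mathbb{R}}}
\def\A{{\mathcal{A}}}
\def\Ca{{\mathcal{C}}}
\def\M{{\mathcal{M}}}
\def\U{{\mathcal{U}}}
\def\F{{\mathcal{F}}}
\def\D{{\mathcal{D}}}
\def\NT{{\mathcal{N}}}
\def\tF{{\widetilde{\mathcal{F}}}}
\def\one{{\mathbf{1}}}
\DeclareMathOperator{\Relu}{Relu}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Optimal Information-theoretic Safety of the Bias Classifier\\ for Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Yu and Gao showed that a random first-degree part, added to a bias classifier with two classes, makes the direction of the FGSM attack uniformly random. For $m>2$ classes, they bounded the success rate of FGSM by $m-1$ times that of a random direction plus an error term, and asked for better estimates. In this paper, the optimal estimate is determined. We construct a random piecewise linear first-degree part for which the factor is $\max\{1,(1-1/m)/(1-2^{-k})\}$, with no error term, on all inputs having at least $k$ pixels above a fixed positive threshold. Thus the factor is always less than $2$, and the direction is exactly uniform once $k\ge\log_2m$. A matching lower bound is proved for all random first-degree parts. For the linear parts used by Yu and Gao, we obtain the optimal factor $2-2/m$ up to a vanishing error, and exact safety when slightly more than half of the pixels exceed the threshold. The results for linear parts also cover the multi-step attack PGD.
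\end{abstract}

\section{Introduction}

The label given by a deep neural network (DNN) can often be changed by a small perturbation of the input~\cite{S2013}. The standard ways to find such adversaries, FGSM~\cite{G2014} and PGD~\cite{M2017}, move the input along the sign of the gradient of the loss. One may therefore try to modify a network so that its labels stay the same while this sign becomes pure noise.

Yu and Gao~\cite{YG} gave a way to do so. A Relu network has the local form $\F(x)=W_xx+B_x$, and their {\em bias classifier} takes the label from $B_x$ alone. Adding a random term $W_Rx$ then changes the gradient and leaves the classifier intact. They call the result {\em information-theoretically safe} against an attack if the attack direction is uniform on $\{-1,1\}^n$. For FGSM, they achieved this for two classes. With more classes, the softmax weights depend on $W_R$, so the attack itself selects which random rows it follows, and the selection biases the direction. In this paper, we determine how much of this effect can be removed.

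\subsection{Contributions}

Let $\I=[0,1]$ and let $\F:\I^n\to\R^m$ be a Relu network with $3\le m\le 2^n$. Denote by $\Ca(\F,\rho)$ the probability that a random perturbation in $\{-\rho,\rho\}^n$ changes the label of the bias classifier. For samples with $\|x\|_\infty=1$ and a random matrix of large scale $\lambda$, Theorem 4.3 of \cite{YG} bounds the adversary creation rate of FGSM by
\begin{equation}\label{eq-old}
(m-1)\,\Ca(\F,\rho)+\frac{(m-2)^2}{\sqrt\lambda}.
\end{equation}
Improving this estimate is posed as a problem in \cite[Section 6]{YG}.

We call a network with zero bias part a {\em mask}. Masks are exactly the networks that can be added to $\F$ without changing $B_x$, and $W_Rx$ is a {\em linear mask}. Fix $\delta\in(0,1]$, and for $k\in[n]$ let
\begin{equation}\label{eq-kappa}
\begin{gathered}
X_k=\{x\in\I^n:\ x_j\ge\delta\hbox{ for at least $k$ indices }j\},\\
\kappa_k=\max\Big\{1,\frac{1-1/m}{1-2^{-k}}\Big\},\qquad
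\epsilon_k=\max\Big\{0,\ 2^{-k}-\frac1m\Big\}.
\end{gathered}
\end{equation}
Every sample with $\|x\|_\infty=1$ lies in $X_1$. We have three groups of results.

First, exact safety is obtained for more than two classes (Theorem \ref{th-main}). We give one random mask, with fewer than $n\lceil\log_2m\rceil$ neurons, such that for every $k$ the rate of FGSM on $X_k$ is at most
$$\min\{\kappa_k\,\Ca(\F,\rho),\ \Ca(\F,\rho)+\epsilon_k\}.$$
If $2^k\ge m$, the attack direction is exactly uniform. Four pixels above the threshold suffice for ten classes, and ten pixels suffice for a thousand classes. Table \ref{tab-1} compares the bounds for ten classes. The same result holds for the direct attack, which follows the strongest wrong class.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $k=1$ & $k=2$ & $k=3$ & $k\ge4$ & Error term\\ \hline
Bound \eqref{eq-old} & $9$ & $9$ & $9$ & $9$ & $64/\sqrt\lambda$\\
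Theorem \ref{th-main} & $9/5$ & $6/5$ & $36/35$ & $1$ & $0$\\ \hline
\end{tabular}
\caption{The factor in front of $\Ca(\F,\rho)$ on $X_k$ for $m=10$}
\label{tab-1}
\end{table}

Second, the estimate \eqref{eq-old} is improved using only linear masks. A random matrix of rank one gives the factor $2-2/m$ with an error term of order $1/\lambda$, and its rate on $X_k$ is within $2^{-k}$ of $\Ca(\F,\rho)$ (Theorem \ref{th-rank1}). Another random matrix is exactly safe on $X_k$ for $k\ge n/2+\sqrt{(n/2)\ln m}$ (Theorem \ref{th-dense}). Both results extend to PGD.

Third, lower bounds are proved. When $2^k<m$, no random mask improves $\kappa_k$ or $\epsilon_k$ (Theorem \ref{th-lower}). This holds without further conditions for the direct attack, and it holds for FGSM unless the networks to be protected are restricted to have small gradients. Linear masks can be exactly safe against the direct attack on $X_k$ only if $k>n/(m-1)$, so the nonlinearity in Theorem \ref{th-main} is necessary (Theorem \ref{th-linlower}). For the matrices with independent uniform entries considered in \cite{YG}, the factor $m-1$ is asymptotically attained, so a new distribution is also necessary (Theorem \ref{th-iid}).

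\subsection{Related work}

The closest work is \cite{YG}, from which we take the bias classifier, the idea of adding a random first-degree part, and the definition of safety. We know of no later improvement of its estimates. The splitting of a Relu network into a homogeneous term and a locally constant remainder was used earlier in \cite{Et} to study saliency maps.

Randomness has been used for defense in several other ways. Noise is added to the outputs in \cite{Kh} and to the queries in \cite{Qin}, in order to disturb the estimation of gradients. In \cite{GU}, a randomized defense against attackers with a bounded number of queries is analyzed. In \cite{SHB}, the security of a randomized classifier is reduced to a hardness assumption. In our setting the scores of the classifier do not change at all, and the aim is an exact distribution, in the spirit of perfect secrecy~\cite{Sh}. Defenses that hide gradients can often be bypassed by attacks designed for them~\cite{ACW}. Like the theorems of \cite{YG}, ours concern specified attacks and are not robustness certificates.

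Our construction uses two known tools. One is sorting inside a network, whose Jacobian is a permutation matrix~\cite{ALG,Zh}. The other is rejection sampling~\cite{vN}.

\vskip10pt
Section \ref{sec-pre} fixes the model and computes the attack direction for a class of masks. Section \ref{sec-main} contains the main theorem. Linear masks are treated in Section \ref{sec-lin} and lower bounds in Section \ref{sec-low}. Section \ref{sec-conc} concludes, and the longer proofs are in the appendices.

\section{Bias classifier and attack methods}\label{sec-pre}

Throughout the paper $3\le m\le2^n$, so $n\ge2$. We write $[m]=\{1,\ldots,m\}$ and $\one=(1,\ldots,1)$, and $\U(a,b)$ is the uniform distribution on $(a,b)$.

\subsection{The bias classifier and masks}

A DNN is a feedforward Relu network on $\R^n$. Skip connections are allowed, as they are for the term $W_Rx$. Gradients are computed by backpropagation with $\Relu'(0)=0$, so they are defined at every point. If $J_\F(x)$ is the Jacobian of $\F:\R^n\to\R^m$, the {\em bias part} of $\F$ is
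$$B_\F(x)=\F(x)-J_\F(x)x.$$
The label $\widehat B_\F(x)$ is the index of the largest entry of $B_\F(x)$. Ties between classes are always broken in favor of the smallest index.

A {\em mask} is a DNN $H:\R^n\to\R^m$ with $B_H=0$. Then $\tF=\F+H$ satisfies $B_{\tF}=B_\F$. Since $\Relu(t)=\Relu'(t)t$, every DNN without bias parameters is a mask.

For $\mu,\beta>0$, let $\NT(\mu,\beta)$ be the set of DNNs $\F$ such that, on $\I^n$, the entries of $J_\F$ are at most $\mu/2$ and those of $B_\F$ are at most $\beta$ in absolute value. Every DNN belongs to such a set. For $\F\in\NT(\mu,\beta)$ and $x\in\I^n$, we have
\begin{equation}\label{eq-F}
\|\nabla\F_i(x)-\nabla\F_j(x)\|_\infty\le\mu,\qquad |\F_i(x)-\F_j(x)|\le n\mu+2\beta .
\end{equation}
The parameters $\mu,\beta,\delta$ are fixed from now on.

\subsection{Attacks and information-theoretic safety}

Given a sample $x$ with label $y$, the attacks we consider output $x+\rho V$, where $\rho>0$,
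\begin{equation}\label{eq-att}
V=V(x,y)=\sign(g),\qquad g=\sum_{i\ne y}q_i\big(\nabla\tF_i(x)-\nabla\tF_y(x)\big),
\end{equation}
and $(q_i)_{i\ne y}$ is a probability vector. The {\em direct attack} $\A_1$ puts all the weight on $\arg\max_{i\ne y}\tF_i(x)$. The {\em FGSM attack} $\A_2$ takes $q_i$ proportional to $e^{\tF_i(x)}$, so that $g$ is a positive multiple of the gradient of the cross-entropy loss. Both satisfy
\begin{equation}\label{eq-adm}
q_i\le e^{\tF_i(x)-\tF_j(x)}\quad\hbox{for all }i,j\ne y .
\end{equation}
An attack \eqref{eq-att} satisfying \eqref{eq-adm} is called {\em admissible}. FGSM applied to $c\tF$ with $c\ge1$ is another example.

Let $H$ be drawn from a distribution $\M$ of masks, and let $(x,y)$ be drawn independently from a data distribution $\D$. Following \cite{YG}, we compare the {\em adversary creation rate} of an attack $\A$ with that of a uniform vector $U\in\{-1,1\}^n$:
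$$\Ca(\F,\A,\M)=P\big(\widehat B_\F(x+\rho V)\ne\widehat B_\F(x)\big),\qquad
\Ca(\F,\rho)=P\big(\widehat B_\F(x+\rho U)\ne\widehat B_\F(x)\big).$$
We say that $\M$ is {\em information-theoretically safe on $X$} against $\A$ if $V(x,y)$ is uniform on $\{-1,1\}^n$ for all $\F\in\NT(\mu,\beta)$, $x\in X$ and $y\in[m]$. The two rates are then equal for samples in $X$.

We also consider {\em PGD} with an admissible direction:
\begin{equation}\label{eq-pgd}
x^{(0)}=x,\qquad x^{(i)}=\Pi\big(x^{(i-1)}+\alpha V(x^{(i-1)},y)\big),\quad i\in[R].
\end{equation}
Here $R\alpha\ge\rho$, and $\Pi$ is the projection onto the box $\{x'\in\I^n:\|x'-x\|_\infty\le\rho\}$. If the direction equals $v$ at every step, then $x^{(R)}=\Pi(x+\rho v)$. For PGD, the two rates are defined with $x^{(R)}$ and $\Pi(x+\rho U)$ in place of $x+\rho V$ and $x+\rho U$.

\subsection{The attack direction under a large mask}

For $M\ge1$, put
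$$\Lambda(M)=n\mu+2\beta+\ln(2mM).$$
Note that $\Lambda(M)>2\mu$. In the next two lemmas, $\F\in\NT(\mu,\beta)$, $x\in\I^n$, $G$ is a mask, $\tF=\F+\lambda G$, and the attack is admissible. All functions and gradients are evaluated at $x$.

\begin{lemma}\label{lm-dom}
Let $d\ne y$, $0<\gamma\le1$ and $\lambda\gamma\ge\Lambda(M)$. Assume that $G_d\ge G_i+\gamma$ and $\|\nabla G_i-\nabla G_d\|_\infty\le M$ for all $i\notin\{y,d\}$, and that every entry of $\nabla G_d-\nabla G_y$ has absolute value at least $1$. Then $V=\sign(\nabla G_d-\nabla G_y)$.
\end{lemma}
\begin{proof}
By \eqref{eq-F} and \eqref{eq-adm}, $q_i\le e^{n\mu+2\beta-\lambda\gamma}\le1/(2mM)$ for $i\notin\{y,d\}$. We have
$$g-\lambda(\nabla G_d-\nabla G_y)=\lambda\sum_{i\notin\{y,d\}}q_i(\nabla G_i-\nabla G_d)+\sum_{i\ne y}q_i(\nabla\F_i-\nabla\F_y).$$
The entries of the right side have absolute value at most $\lambda/2+\mu$. This is less than $\lambda$, since $\lambda\ge\Lambda(M)>2\mu$.
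\end{proof}

Let $f,h:\R^n\to\R$ be DNNs without bias parameters, and let $a\ne b$ be two classes. The associated {\em three-level mask} is
\begin{equation}\label{eq-three}
G_a=0,\qquad G_b=-f,\qquad G_i=-h\quad(i\notin\{a,b\}).
\end{equation}

\begin{lemma}\label{lm-three}
Assume that $f\ge1$, $h\ge f+1$, and all entries of $\nabla f$ and $\nabla h$ have absolute value in $[1,M/2]$. If $\lambda\ge\Lambda(M)$, then for the mask \eqref{eq-three},
$$V=\begin{cases}-\sign(\nabla f)&\hbox{if }y=a,\\ \sign(\nabla f)&\hbox{if }y=b,\\ \sign(\nabla h)&\hbox{otherwise.}\end{cases}$$
\end{lemma}
\begin{proof}
Apply Lemma \ref{lm-dom} with $\gamma=1$, taking $d=b$ if $y=a$ and $d=a$ otherwise.
\end{proof}

\section{Information-theoretic safety for any number of classes}\label{sec-main}

In this section, we construct the optimal mask. Let $r=\lceil\log_2m\rceil$, so that $r\le n$.

\subsection{Construction of the mask}\label{sec-con}

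The idea is as follows. In Lemma \ref{lm-three}, $\langle\nabla f,x\rangle=f>0$ and $\langle\nabla h,x\rangle=h>0$. So only the class $a$ can receive a direction that is negative on all nonzero pixels, and the other classes cannot have uniform directions once $a$ is fixed. We therefore choose $a$ and $b$ at random and split the uniform distribution into three pieces, of masses $1/m$, $1/m$ and $1-2/m$, one for each case of the lemma. The first piece contains all directions that are negative on the $r$ largest pixels. There is room for them because $2^{-r}\le1/m$.

{\bf Sorting.} The map
$$(p,p')\mapsto\big(p+\Relu(p'-p),\ p'-\Relu(p'-p)\big)$$
puts two numbers in decreasing order with one neuron. Its Jacobian is the identity or the transposition, also when $p=p'$. Thus $r$ passes of bubble sort, with at most $r(n-1)$ neurons, compute a vector $z=P_xx$ whose first $r$ entries are the $r$ largest entries of $x$ in decreasing order. The permutation matrix $P_x$ is the Jacobian of $x\mapsto z$.

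{\bf Coding of directions.} For $t\in(0,1)$, let $\sigma(t)\in\{-1,1\}^n$ have $j$-th entry $1$ exactly when the $j$-th binary digit of $t$ is $1$. We ignore dyadic rationals, which will occur with probability zero. Then $\sigma(1-t)=-\sigma(t)$, and $\sigma$ maps $\U(0,1)$ to the uniform distribution. The {\em level} $\ell(t)$ is the integer with $2^{-\ell(t)}<t<2^{1-\ell(t)}$. If $t>1/m$, then $\ell(t)\le r$ and $\sigma_{\ell(t)}(t)=1$.

{\bf Random choices.} Draw independently
\begin{equation}\label{eq-key}
\hbox{a uniform ordered pair $(a,b)$ of distinct classes},\quad
\tau\sim\U(0,\tfrac1m),\quad t_0\sim\U(\tfrac1m,1-\tfrac1m).
\end{equation}
As long as $\ell(t_i)>1$, draw $t_{i+1}\sim\U(2^{1-\ell(t_i)},1)$ with fresh randomness. The levels strictly decrease, so we obtain a chain $t_0,\ldots,t_N$ with $\ell(t_N)=1$ and $N<r$. The terms after $t_0$ will matter only for inputs outside $X_r$.

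{\bf The mask.} Let $c_l=(4n+1)(2/\delta)^{l+1}$ for $0\le l\le r$, and define
\begin{equation}\label{eq-fh}
\begin{gathered}
f(x)=c_0z_1+\langle\sigma(1-\tau),z\rangle,\qquad h(x)=\max_{0\le i\le N}h_{t_i}(x),\\
\hbox{where}\quad h_t(x)=c_{\ell(t)}z_{\ell(t)}+2\langle\sigma(t),z\rangle .
\end{gathered}
\end{equation}
The maximum is computed with $N$ neurons by $\max\{p,p'\}=p+\Relu(p'-p)$. Let $G$ be the mask \eqref{eq-three}, and let $\lambda=\Lambda(2c_r+4)$. We denote the distribution of $H=\lambda G$ by $\M^*$.

This distribution depends only on $m,n,\mu,\beta,\delta$. The mask has no bias parameters and fewer than $nr$ neurons. For fixed $\delta$ its weights are polynomially bounded, and for $\delta=1$ they are $O(mn(n\mu+\beta+\ln(mn)))$.

\subsection{Safety against FGSM and the direct attack}

The following is our main theorem. Its proof is given in Appendix A.

\begin{theorem}\label{th-main}
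Let $H\sim\M^*$, let $\F\in\NT(\mu,\beta)$, and let $\A$ be an admissible attack. For all $k\in[n]$, $x\in X_k$ and $y\in[m]$, the direction $V$ lies in $\{-1,1\}^n$ almost surely, and for every $E\subset\{-1,1\}^n$,
\begin{equation}\label{eq-main}
P(V\in E)\le\kappa_k\frac{|E|}{2^n},\qquad\Big|P(V\in E)-\frac{|E|}{2^n}\Big|\le\epsilon_k .
\end{equation}
Consequently, if the samples lie in $X_k$, then for every $\rho>0$,
$$\Ca(\F,\A,\M^*)\le\kappa_k\,\Ca(\F,\rho)\le\Big(2-\frac2m\Big)\Ca(\F,\rho),\qquad
|\Ca(\F,\A,\M^*)-\Ca(\F,\rho)|\le\epsilon_k .$$
If $2^k\ge m$, then $\M^*$ is information-theoretically safe on $X_k$ against $\A$.
\end{theorem}

The mask need not be redrawn between queries for the directions to hide the network.

\begin{corollary}\label{co-adapt}
Let $H\sim\M^*$ be drawn once. Suppose that an attacker adaptively chooses any number of pairs $(x,y)\in X_1\times[m]$ and observes only admissible directions $V(x,y)$. Then the distribution of the transcript is the same for all $\F\in\NT(\mu,\beta)$.
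\end{corollary}
\begin{proof}
By \eqref{eq-VT} in Appendix A, $V(x,y)$ is a function of $x$, $y$ and the random choices in Section \ref{sec-con}, and this function does not involve $\F$.
\end{proof}

\subsection{Safety against the direct attack with a fixed target}

An attacker may also fix a class $i\ne y$ independently of the mask and use the direction $\sign(\nabla\tF_i(x)-\nabla\tF_y(x))$. This {\em fixed-target attack} is not admissible in general. With five or more classes it can be handled at the same time, without further neurons. The proof is given in Appendix B.

\begin{theorem}\label{th-target}
If $m\ge5$, there is a distribution of masks with fewer than $nr$ neurons that satisfies all conclusions of Theorem \ref{th-main} and is also information-theoretically safe on $X_r$ against the fixed-target attack.
\end{theorem}

\section{Safety under linear masks}\label{sec-lin}

In this section, we return to the form $\tF(x)=\F(x)+W_Rx$ used in \cite{YG}. Let $K_0=(n+1)/\delta$. For $s\in\{-1,1\}^n$ and $K\ge K_0$, let $u_K(s)$ be obtained from $s$ by replacing each entry $1$ with $K$. For $x\in\I^n$,
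\begin{equation}\label{eq-u}
\langle u_K(s),x\rangle\ge K\delta-n\ge1\quad\hbox{if $s_j=1$ and $x_j\ge\delta$ for some }j.
\end{equation}

\subsection{Safety under a matrix of rank one}

Draw independently a uniform $s\in\{-1,1\}^n$, a uniform permutation $\pi$ of $[m]$, and $K\sim\U(K_0,2K_0)$. Let $\M_1(\lambda)$ be the distribution of the matrix whose $i$-th row is $\lambda\pi(i)u_K(s)$.

\begin{theorem}\label{th-rank1}
Let $\F\in\NT(\mu,\beta)$ and $\lambda\ge2\Lambda(2mK_0)/\delta$, and let the samples lie in $X_k$. If $\A$ is an admissible attack or the PGD attack \eqref{eq-pgd}, then
$$|\Ca(\F,\A,\M_1(\lambda))-\Ca(\F,\rho)|\le2^{-k}$$
and
$$\Ca(\F,\A,\M_1(\lambda))\le\Big(2-\frac2m\Big)\Ca(\F,\rho)+\frac{2^{3-k}\Lambda(2mK_0)}{\delta\lambda}.$$
\end{theorem}
\begin{proof}
Fix $x\in X_k$ and $y$. Put $\gamma=\Lambda(2mK_0)/\lambda\le\delta/2$ and $\xi=\langle u_K(s),x\rangle$. When $|\xi|\ge\gamma$, we apply Lemma \ref{lm-dom} to $G_i(x)=\pi(i)\langle u_K(s),x\rangle$ with $M=2mK_0$. We take for $d$ the class other than $y$ with the largest value of $\pi$ if $\xi>0$, and with the smallest value if $\xi<0$. This gives
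\begin{equation}\label{eq-r1}
V=\begin{cases}s&\hbox{if }\pi(y)=1,\\ -s&\hbox{if }\pi(y)=m,\\ \sign(\xi)\,s&\hbox{otherwise.}\end{cases}
\end{equation}

Let $Z$ be the event that $s_j=-1$ for all $j$ with $x_j\ge\delta$. Then $P(Z)\le2^{-k}$. Outside $Z$, we have $\xi\ge1$ by \eqref{eq-u}, so $V$ agrees with the vector equal to $-s$ if $\pi(y)=m$ and to $s$ otherwise. That vector is uniform, which proves the first bound.

For the second bound, \eqref{eq-r1} gives, for each $v\in\{-1,1\}^n$,
$$P(V=v,\ |\xi|\ge\gamma)\le\frac2m2^{-n}+\Big(1-\frac2m\Big)P(s\in\{v,-v\})=\Big(2-\frac2m\Big)2^{-n}.$$
It remains to show that $P(|\xi|<\gamma)\le2^{-k}\cdot8\gamma/\delta$. This event is contained in $Z$. Fix $s$ in $Z$ and write $\xi=KS_+-S_-$, where $S_\pm$ is the sum of the $x_j$ with $s_j=\pm1$. Since $S_-\ge\delta$, the inequality $|\xi|<\gamma$ is possible only if $S_+>\delta/(4K_0)$. It then confines $K$ to an interval of length $2\gamma/S_+<8\gamma K_0/\delta$, which has probability at most $8\gamma/\delta$.

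Finally, consider PGD and suppose $|\xi|\ge\gamma$ at $x$. If $\pi(y)\in\{1,m\}$, the numbers $\pi(i)-\pi(y)$ for $i\ne y$ are nonzero integers of the same sign. By \eqref{eq-F}, \eqref{eq-att} and $\lambda>\mu$, the direction is then constant on $\I^n$. Otherwise, a projected step along $\sign(\xi)s$ keeps the sign of $\xi$ and does not decrease $|\xi|$, because $u_K(s)$ has sign vector $s$. By \eqref{eq-r1} and induction, the direction is the same at all steps. In both cases $x^{(R)}=\Pi(x+\rho V)$, and the two arguments above apply unchanged.
\end{proof}

The case $k=1$, $\delta=1$ is the setting of \eqref{eq-old}. The factor $m-1$ becomes $2-2/m$, and the error term has order $1/\lambda$ instead of $1/\sqrt\lambda$ when the other parameters are fixed.

\subsection{Exact safety for dense inputs}

\begin{theorem}\label{th-dense}
Let $k\in[n]$ satisfy $\sum_{j\ge k}\binom nj\le2^n/m$. This holds if $k=n$ or $k\ge n/2+\sqrt{(n/2)\ln m}$. Then there is a distribution $\M_2$ of matrices of rank at most two that is information-theoretically safe on $X_k$ against every admissible attack. If each sample has at least $k$ entries that are at least $\delta+\rho$, then also $\Ca(\F,\A,\M_2)=\Ca(\F,\rho)$ for the PGD attack $\A$ and all $\F\in\NT(\mu,\beta)$.
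\end{theorem}
\begin{proof}
The second sufficient condition follows from Hoeffding's inequality~\cite{Ho}, which gives $2^{-n}\sum_{j\ge n/2+t}\binom nj\le e^{-2t^2/n}$ for $t\ge0$.

List $\{-1,1\}^n$ by increasing number of entries $1$, breaking ties lexicographically, and let $\omega(t)$ be the $\lceil2^nt\rceil$-th vector. Negation reverses the list, so $\omega(1-t)=-\omega(t)$ for almost all $t$. The vectors with at least $k$ entries $-1$ form an initial segment of length at most $2^n/m$. Hence, for $t>1/m$ and $x\in X_k$, the vector $s=\omega(t)$ satisfies the condition in \eqref{eq-u}.

Draw $a,b,\tau,t_0$ as in \eqref{eq-key}, and put
$$f(x)=\langle u_{K_0}(\omega(1-\tau)),x\rangle,\qquad h(x)=(nK_0+1)\langle u_{K_0}(\omega(t_0)),x\rangle.$$
Let $W_Rx=\lambda G(x)$, with $G$ as in \eqref{eq-three} and $\lambda=\Lambda(2K_0(nK_0+1))$. On $X_k$ we have $1\le f\le nK_0\le h-1$. By Lemma \ref{lm-three}, $V=\omega(T)$, where $T$ is $\tau$ if $y=a$, is $1-\tau$ if $y=b$, and is $t_0$ otherwise. These cases have probabilities $1/m$, $1/m$ and $1-2/m$, so $T\sim\U(0,1)$ and $V$ is uniform.

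The direction does not depend on $x\in X_k$. Under the last hypothesis all iterates of PGD lie in $X_k$, so $x^{(R)}=\Pi(x+\rho V)$.
\end{proof}

\section{Optimality of the estimates}\label{sec-low}

\subsection{Lower bound for arbitrary masks}

As in all the results above, the distribution of the mask is fixed before the network is chosen from $\NT(\mu,\beta)$.

\begin{theorem}\label{th-lower}
Let $\M$ be any distribution of masks, let $\rho>0$, and let $x\in\I^n$ have exactly $k\ge1$ nonzero entries. Let $\A=\A_1$, or let $\A=\A_2$ and $\mu\|x\|_1>\ln(m-1)$. Then there are $y\in[m]$ and $\F\in\NT(\mu,\beta)$ with $\widehat B_\F(x)=y$ such that, for $\D$ concentrated at $(x,y)$,
$$\Ca(\F,\rho)=1-2^{-k}\qquad\hbox{and}\qquad\Ca(\F,\A,\M)\ge1-\frac1m .$$
\end{theorem}
\begin{proof}
The $m$ events $Z_i=\{H_i(x)>H_j(x)\hbox{ for all }j\ne i\}$ are disjoint. Choose $y$ with $P(Z_y)\le1/m$. Let $S$ be the support of $x$, let $\eta=\min\{\mu,\beta/(n(1+\rho))\}$, and define for $w\in\R^n$
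\begin{align*}
\F_i(w)&=\frac\mu2\sum_{j\in S}w_j\qquad(i\ne y),\\
\F_y(w)&=-\frac\mu2\sum_{j\in S}w_j+\frac{\eta\rho}4+\eta\sum_{j\in S}\Relu\Big(w_j-x_j-\frac\rho2\Big).
\end{align*}
Then $\F\in\NT(\mu,\beta)$. The bias of each class $i\ne y$ is zero. The bias of the class $y$ is positive if no neuron is active, and negative otherwise. So $\widehat B_\F(x)=y$, and for $v\in\{-1,0,1\}^n$ the label changes at $x+\rho v$ exactly when $v_j=1$ for some $j\in S$. This gives $\Ca(\F,\rho)=1-2^{-k}$.

Since $H$ is a mask, $\langle\nabla H_i(x),x\rangle=H_i(x)$. Therefore
$$\langle g,x\rangle=\sum_{i\ne y}q_iH_i(x)-H_y(x)+\mu\|x\|_1 .$$
The values $\F_i(x)$ for $i\ne y$ are equal. For $\A_1$, the sum above is thus $\max_{i\ne y}H_i(x)$. For $\A_2$, $q_i$ is proportional to $e^{H_i(x)}$, and the sum equals
$$\ln\sum_{i\ne y}e^{H_i(x)}+\sum_{i\ne y}q_i\ln q_i\ \ge\ \max_{i\ne y}H_i(x)-\ln(m-1).$$
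In both cases $\langle g,x\rangle>0$ outside $Z_y$. Then $g_j>0$ for some $j\in S$, and the attack succeeds.
\end{proof}

Take $2^k<m$ and $x\in\{0,1\}^n$ with $k$ ones. The ratio of the two rates is at least $\kappa_k$, and their difference is at least $\epsilon_k$. So both constants in Theorem \ref{th-main} are optimal, as is the factor $2-2/m$ in Theorem \ref{th-rank1}. We also obtain the exact threshold for safety.

\begin{corollary}
A distribution of masks that is information-theoretically safe on $X_k$ against the direct attack exists if and only if $2^k\ge m$. The same is true for FGSM if $\mu>\ln(m-1)$.
\end{corollary}

Some condition on $\mu$ is needed for FGSM. Take $H_1(x)=\langle s,x\rangle/n$ with uniform $s\in\{-1,1\}^n$, and $H_i=0$ for $i>1$. Then $q_1\ge e^{-n\mu-2\beta-1}/m$ whenever $y\ne1$. If $mn\mu<e^{-n\mu-2\beta-1}$, the FGSM direction is therefore $-s$ for $y=1$ and $s$ otherwise. This relies on the logits being small, and by Theorem \ref{th-lower} it has no analogue for the direct attack.

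We also note how to read Theorems 4.1 and 4.4 of \cite{YG}, which concern the direct attack. Their proofs treat the competing class as independent of $W_R$, so they apply to the fixed-target attack. When the competing class is computed from $\tF$, Theorem \ref{th-lower} with $k=1$ shows that their conclusions cannot hold for all networks and inputs if $m\ge3$.

\subsection{Lower bounds for linear masks}

The next two theorems are proved in Appendices C and D.

\begin{theorem}\label{th-linlower}
If a distribution of linear masks is information-theoretically safe on $X_k$ against $\A_1$, then $n\le(m-1)(k-1)$.
\end{theorem}

Thus no linear mask satisfies Theorem \ref{th-main} when $n>(m-1)(r-1)$. For $m=3$, Theorems \ref{th-dense} and \ref{th-linlower} show that the least $k$ attainable with linear masks is $n/2+O(\sqrt n)$, while general masks attain $k=2$.

Let $\U_{m,n}(\lambda)$ be the distribution of matrices with independent entries from $\U(-\lambda,\lambda)$. For this distribution, Theorem 4.6 of \cite{YG} gives the factor $m-1$, with an error term that tends to zero as $\lambda\to\infty$. No smaller factor is valid in all dimensions.

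\begin{theorem}\label{th-iid}
Let $n>72m$ and $\rho>0$. There are $\F\in\NT(\mu,\beta)$ and a data distribution concentrated at $x=\one$ such that $\Ca(\F,\rho)>0$ and, for every $\lambda\ge1$,
$$\Ca(\F,\A_2,\U_{m,n}(\lambda))\ge(m-1)\Big(1-\frac{72m}n\Big)\Ca(\F,\rho).$$
\end{theorem}

\section{Concluding remarks}\label{sec-conc}

A bias classifier with $m$ classes can be made information-theoretically safe against FGSM and the direct attack on every input with at least $\log_2m$ pixels above a fixed threshold. Below this number, the optimal loss is the factor $(1-1/m)/(1-2^{-k})$, and one mask attains it for all $k$.

The results assume exact arithmetic, and we have made no experiments. They say nothing about transfer attacks or attacks that query $B_\F$. They also do not cover an attacker who compares full Jacobians at several points: our masks, like those of \cite{YG}, cancel in $J_{\tF}(x)-J_{\tF}(x/2)$.

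Two questions remain. For $m\ge4$, there is a gap between Theorems \ref{th-dense} and \ref{th-linlower}. For PGD under $\M^*$, Corollary \ref{co-adapt} shows that a trajectory in $X_1$ does not depend on $\F$, but the direction may change along it. We do not know whether the rate of PGD can be made exactly $\Ca(\F,\rho)$ with a number of pixels that depends only on $m$.

\appendix
\section*{Appendix}

\subsection*{Appendix A. Proof of Theorem \ref{th-main}}
\setcounter{section}{1}\setcounter{theorem}{0}

Since $X_k\subset X_r$, $\kappa_k=1$ and $\epsilon_k=0$ for $k\ge r$, we may assume $k\le r$. Fix $x\in X_k$ and $y\in[m]$. For $p\in[r]$, let $t^{(p)}$ be the first term of the chain $t_0,\ldots,t_N$ with level at most $p$. In particular $t^{(r)}=t_0$. Define
$$T_p=\begin{cases}\tau&\hbox{if }y=a,\\ 1-\tau&\hbox{if }y=b,\\ t^{(p)}&\hbox{otherwise.}\end{cases}$$
Backpropagation through the maximum in \eqref{eq-fh} selects a term $t_*$ of the chain with $h(x)=h_{t_*}(x)$ and $\nabla h(x)=\nabla h_{t_*}(x)$. Define $T$ in the same way as $T_p$, with $t_*$ in place of $t^{(p)}$. We need two lemmas.

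\begin{lemma}\label{lm-law}
We have $T_r\sim\U(0,1)$. For each $p\in[r]$, $P(T_p\ne T_r)=\epsilon_p$, and $T_p$ has a density bounded by $\kappa_p$.
\end{lemma}
\begin{proof}
In its three cases, $T_r$ is uniform on $(0,1/m)$, $(1-1/m,1)$ and $(1/m,1-1/m)$. The probability of each case is the length of its interval. So $T_r\sim\U(0,1)$, which settles $p=r$.

Let $p<r$, so that $1/m<2^{-p}<1-1/m$. Then $T_p\ne T_r$ exactly when $y\notin\{a,b\}$ and $\ell(t_0)>p$, that is, when $T_r\in(1/m,2^{-p})$. This event has probability $\epsilon_p$.

Given $t_0,\ldots,t_i$ with $\ell(t_i)>p$, the next term is uniform on an interval containing $(2^{-p},1)$. Conditioned further on having level at most $p$, it is uniform on $(2^{-p},1)$. Summing over $i$, we see that $T_p$ is uniform on $(2^{-p},1)$ conditionally on $T_p\ne T_r$. Hence the density of $T_p$ is $1$ on $(0,1/m)$, is $0$ on $(1/m,2^{-p})$, and on $(2^{-p},1)$ equals
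\[1+\frac{2^{-p}-1/m}{1-2^{-p}}=\kappa_p.\qedhere\]
\end{proof}

\begin{lemma}\label{lm-select}
We have $f(x)\ge1$ and $h(x)\ge f(x)+1$. Moreover, $t_*=t^{(p)}$ for $p=\max\{k,\ell(t_*)\}$.
\end{lemma}
\begin{proof}
We have $z\in\I^n$ and $z_l\ge\delta$ for $l\le k$. So $f(x)\ge c_0\delta-n\ge1$. If $t$ has level $l\le k$, then
$$h_t(x)\ge c_l\delta-2n=2c_{l-1}-2n\ge c_{l-1}+2n+1 .$$
On the other hand, $f(x)$ and all $h_{t'}(x)$ with $\ell(t')<l$ are at most $c_{l-1}+2n$. Taking $t=t^{(k)}$, we obtain $h(x)\ge f(x)+1$, and we see that no term after $t^{(k)}$ attains the maximum. Hence $t_*=t^{(k)}$ if $\ell(t_*)\le k$. If $\ell(t_*)>k$, then $t_*$ is the first term of level at most $\ell(t_*)$, because the levels strictly decrease.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
Let $e_1,\ldots,e_n$ be the standard basis. From \eqref{eq-fh},
\begin{equation}\label{eq-grad}
\nabla f(x)=P_x^{\top}\big(c_0e_1+\sigma(1-\tau)\big),\qquad
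\nabla h(x)=P_x^{\top}\big(c_{\ell(t_*)}e_{\ell(t_*)}+2\sigma(t_*)\big).
\end{equation}
Since $\sigma_1(1-\tau)=1$ and $\sigma_{\ell(t_*)}(t_*)=1$, these vectors have signs $P_x^\top\sigma(1-\tau)$ and $P_x^\top\sigma(t_*)$, and their entries have absolute value in $[1,c_r+2]$. By Lemmas \ref{lm-select} and \ref{lm-three},
\begin{equation}\label{eq-VT}
V=P_x^\top\sigma(T).
\end{equation}
The permutation $P_x$ is not random, so $P_x^\top\sigma(T_r)$ is uniform.

If $T_k=T_r$, then $y\in\{a,b\}$ or $\ell(t_0)\le k$. In the latter case the whole chain has level at most $k$, and $t_*=t_0$ by Lemma \ref{lm-select}. In both cases $T=T_r$. By Lemma \ref{lm-law}, $P(T\ne T_r)\le\epsilon_k$. This proves the second inequality in \eqref{eq-main}.

For the first inequality, it suffices to show that $P(T\in Y)\le\kappa_k|Y|$ for every Borel set $Y\subset(0,1)$, where $|Y|$ is its Lebesgue measure. By additivity, we may assume that all points of $Y$ have the same level $l$. Put $p=\min\{r,\max\{k,l\}\}$. We claim that $T\in Y$ implies $T=T_p$. This is clear if $y\in\{a,b\}$. Otherwise $\ell(t_*)=l\le r$, and the claim follows from Lemma \ref{lm-select}. Since $p\ge k$ and $\kappa_p$ is nonincreasing in $p$, Lemma \ref{lm-law} gives
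$$P(T\in Y)\le P(T_p\in Y)\le\kappa_p|Y|\le\kappa_k|Y| .$$

The bounds on the rates follow by applying \eqref{eq-main} to $E=\{v:\widehat B_\F(x+\rho v)\ne\widehat B_\F(x)\}$ and averaging over $\D$. Finally, $\kappa_1=2-2/m$, and $\epsilon_k=0$ if $2^k\ge m$.
\end{proof}

\subsection*{Appendix B. Proof of Theorem \ref{th-target}}

\begin{proof}
Let $Y_0=(1/m,1-1/m)$ and $Y_1=(0,1)\setminus Y_0$. Both sets are invariant under $t\mapsto1-t$. Draw $\theta$ uniformly from $Y_1$ with probability $2/(m-3)\le1$, and uniformly from $Y_0$ otherwise. Independently, draw $H=\lambda G$ as in Section \ref{sec-con}, with $\mu'=(4m+1)\mu$ in place of $\mu$. Using the same sorted vector $z$, put
$$H'_i(x)=2\mu i\,\langle\sigma(\theta),z\rangle,\qquad i\in[m].$$
The mask is $H+H'$. For each $\theta$ we have $\F+H'\in\NT(\mu',\beta)$, and $\F+H'$ has the same bias part as $\F$. So the conclusions of Theorem \ref{th-main} hold conditionally on $\theta$, and hence unconditionally.

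Now fix $x\in X_r$ and $i\ne y$. By Lemma \ref{lm-select}, $t_*=t_0$. By \eqref{eq-grad}, the entries of $\nabla h-\nabla f$ have absolute value at least $1$ and the same signs as those of $\nabla h$. Indeed, before $P_x^\top$ is applied, the first entry is $c_1-c_0+1$ if $\sigma_1(t_0)=1$ and is $-c_0-3$ otherwise. In every other position, the entry of $\nabla h$ has absolute value at least $2$ and that of $\nabla f$ has absolute value $1$.

If $\{i,y\}$ meets $\{a,b\}$, the direction is therefore $\sign(\nabla G_i-\nabla G_y)$, because $\lambda>\mu'$. If not, then $H_i=H_y$, and the direction is $\sign(\nabla H'_i-\nabla H'_y)$, because $2\mu|i-y|>\mu$. So the direction equals $P_x^\top\sigma(T')$, where $T'$ is as follows.
\begin{itemize}
\item If $\{i,y\}=\{a,b\}$, then $T'$ is $\tau$ or $1-\tau$ with equal probability, and is uniform on $Y_1$.
\item If the two sets have one common element, then $T'$ is $t_0$ or $1-t_0$, and is uniform on $Y_0$.
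\item If they are disjoint, then $T'$ is $\theta$ for $i>y$ and $1-\theta$ for $i<y$.
\end{itemize}
Thus the distribution of $T'$ is a mixture of the uniform distributions on $Y_0$ and $Y_1$, and
$$P(T'\in Y_1)=\frac2{m(m-1)}+\frac{(m-2)(m-3)}{m(m-1)}\cdot\frac2{m-3}=\frac2m=|Y_1| .$$
Hence $T'\sim\U(0,1)$, and the direction is uniform.
\end{proof}

\subsection*{Appendix C. Proof of Theorem \ref{th-linlower}}

\begin{proof}
Take $\F=0$, and let $W_1,\ldots,W_m$ be the rows of the random matrix. Fix $S\subset[n]$ with $|S|=k$, and let $x\in X_k$ be its indicator vector. Order the classes by decreasing $\langle W_i,x\rangle$, breaking ties by index, and let $a,b$ be the first two. The directions $V^y=V(x,y)$ are
$$V^y=\sign(W_a-W_y)\quad(y\ne a),\qquad V^a=-V^b .$$
By assumption each $V^y$ is uniform on $\{-1,1\}^n$. In particular, it has no zero entry almost surely.

Let $N_+$ and $N_-$ count the classes $y$ for which $V^y$ is identically $1$, respectively $-1$, on $S$. Since $\langle W_a-W_y,x\rangle\ge0$, only $a$ can be counted in $N_-$. If it is, then $b$ is counted in $N_+$. So $N_-\le\min\{1,N_+\}$. Uniformity gives $\E N_-=\E N_+=m2^{-k}$, and hence $N_+=N_-\le1$ almost surely.

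Suppose that some row attains the maximum of every column in $S$. Then the row $a$ does so too. As the directions have no zero entries, this gives $N_+\ge m-1\ge2$, which has probability zero. There are finitely many sets $S$, so almost surely each row attains the maximum of at most $k-1$ columns.

Finally, for a fixed $S$, the event $V^1=\one$ has probability $2^{-n}>0$. On this event the first row attains the maximum of no column. So the other $m-1$ rows account for all $n$ columns, and $n\le(m-1)(k-1)$.
\end{proof}

\subsection*{Appendix D. Proof of Theorem \ref{th-iid}}

\begin{proof}
Let $x=\one$ and $y=1$. Put $\F_i=0$ for $i>1$, and
$$\F_1(w)=\frac\beta2\Big(1+\Relu\big(\langle\one,w\rangle-n-(n-1)\rho\big)\Big).$$
The neuron is inactive on $\I^n$, so $\F\in\NT(\mu,\beta)$ and $\widehat B_\F(x)=1$. For $v\in\{-1,1\}^n$, the neuron is active at $x+\rho v$ exactly when $v=\one$, and then the bias of the first class is negative. Thus $\Ca(\F,\rho)=2^{-n}$, and the rate of FGSM is at least $P(V=\one)$.

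Let $W\sim\U_{m,n}(\lambda)$ and fix $i>1$. Condition on the event $E_i$ that $W_{ij}>W_{1j}$ for all $j$, which has probability $2^{-n}$. The columns remain independent. For $l\notin\{1,i\}$, each difference $W_{ij}-W_{lj}$ has mean $\lambda/3$ and variance at most $2\lambda^2$. By Chebyshev's inequality, $\langle W_i-W_l,\one\rangle<\lambda n/6$ has conditional probability at most $72/n$. Each $W_{ij}-W_{1j}$ has conditional density at most $1/\lambda$, so it is less than $\lambda/n^2$ with conditional probability at most $1/n^2$. Hence the event $E_i'\subset E_i$ on which
$$\langle W_i-W_l,\one\rangle\ge\frac{\lambda n}6\quad(l\notin\{1,i\}),\qquad W_{ij}-W_{1j}\ge\frac\lambda{n^2}\quad(j\in[n])$$
has probability at least $2^{-n}(1-72m/n)$.

On $E_i'$ we have $q_l\le e^{-n/6}$ for $l\notin\{1,i\}$. Therefore, for every $j$,
$$g_j=W_{ij}-W_{1j}+\sum_{l\notin\{1,i\}}q_l(W_{lj}-W_{ij})\ge\frac\lambda{n^2}-2m\lambda e^{-n/6}>0 .$$
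The last inequality holds because $n>72m\ge216$ gives $2mn^2<n^3<e^{n/6}$. So $V=\one$ on $E_i'$. The events $E_2',\ldots,E_m'$ are disjoint, since on $E_i'$ the class $i$ is the unique maximizer of $\langle W_l,\one\rangle$ over $l>1$. Adding their probabilities completes the proof.
\end{proof}

\end{document}
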